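# Arbitrary Delay Dependence of the Noise Margin in Data-Driven Sub-Optimal LQ Regulation of Linear Input-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the linear matrix inequality (LMI) condition of Ayaka, Namba and Takaba for data-driven linear quadratic (LQ) regulation can be improved without changing their augmented state feedback. The noise margin is the supremum of the noise bounds under which one gain guarantees a finite LQ level for all plants consistent with the data. With a common Lyapunov matrix, as in the LMI, the margin never increases with the delay. Without it, the margin converges to its infimum as the delay grows, and we prove that every nonnegative sequence with this property is uniformly approximated by the margins of one single-input record. Meanwhile, the margin with a common Lyapunov matrix stays arbitrarily close to the infimum. The construction uses a weighted energy bound on the noise, and its plant order depends on the sequence and the accuracy. In particular, data can be informative at exactly any prescribed finite set of delays. For the unweighted energy bound, every finite pattern among the delays $d\ge2$ occurs at a suitable noise level.

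**Keywords:** data informativity; input delay; linear quadratic regulator; noise margin; rational interpolation

## 1. Introduction

Data informativity asks whether one controller meets a specification for every plant that explains the measured data [2]. For noisy data, the question is usually answered by an LMI that provides a common Lyapunov matrix [3].

Ayaka, Namba and Takaba [1] developed this approach for plants with a known input delay $d$. Their controller feeds back the state and the $d$ inputs still in transit, and their LMI certifies an LQ performance level. They observed numerically that the certified level diverges at a critical noise bound. Since the LMI is only sufficient for the underlying specification, another gain of the same form may tolerate more noise.

In this paper, we determine how the true critical bound can depend on $d$. One might expect it to decrease. The whole augmented state is measured, and for a known plant a delay never helps stabilization. We show that this expectation is correct for the LMI and can fail in an arbitrary pattern for the underlying problem.

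Several earlier works are related to this question. Rueda-Escobedo, Fridman and Schiffer [4] gave sufficient data-based conditions for delay systems. Dinh et al. [5] gave an exact LMI for common quadratic stabilization from input-output data with a known delay. Informativity without a common Lyapunov function was studied for delay-free plants in [6], and the two notions have the same noise limits in the scalar delay-free setting of [7]. An unbounded gap between robust and quadratic stability is itself classical. It occurs for a lightly damped oscillator with uncertain frequency [8], which we use as a building block.

The closest results on the benefit of memory or delay are those of Zeng, Ozay and Sznaier [9], who show that controller memory helps simultaneous stabilization, and the examples of stabilizing delays and stability switches in [10, 11]. The latter concern delayed output feedback or a fixed equation. Here the gain acts on the full augmented state and is redesigned for each delay. To our knowledge, the possible delay dependence has not been characterized before. The form of our answer is modeled on the GMRES theorem of Greenbaum, Pták and Strakoš [12].

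The contributions are as follows. Firstly, for weighted energy bounds and unrestricted plant order, we show that the uniform limits of noise margin sequences are exactly the nonnegative sequences that converge to their infimum. Secondly, in the same setting, the LMI of [1] can be outperformed by any factor at any prescribed finite set of delays, while no gain works at the other delays. Thirdly, arbitrary finite patterns among the delays $d\ge2$ also occur with one trajectory and the unweighted bound used in the example of [1].

Section 2 defines the margins and gives their general properties. Section 3 constructs an uncertain plant, and Section 4 turns it into data and obtains the main results. Section 5 gives a scalar example, and Section 6 concludes the paper.

## 2. Problem Formulation

### 2.1. Data-based System Description

Consider the plant
$$x_{t+1}=Ax_t+Bu_{t-d},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad d\ge0. \tag{1}$$
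A *record* is one noisy trajectory of length $T$. Its states form $X_-=[x_0\ \cdots\ x_{T-1}]$ and $X_+=[x_1\ \cdots\ x_T]$, and its delayed inputs form $U_-=[u_{-d}\ \cdots\ u_{T-1-d}]$. Thus
$$X_+=ZH+W_-,\qquad Z=[A\ \ B],\qquad H=\begin{bmatrix}X_-\\U_-\end{bmatrix},$$
where $W_-$ contains the process noise.

**Assumption 1.** The matrix $H$ has full row rank, and $W_-\Omega W_-^\top\le\sigma^2I$ for a given weight $\Omega>0$.

This is the noise model of [1, Assumption 2] with $\Phi=\operatorname{diag}(\sigma^2I,-\Omega)$. We call the bound *unweighted* if $\Omega=I$. The example in [1] uses this case, with $\sigma^2T$ in place of $\sigma^2$. The consistent plants form the compact set
$$\Sigma_\sigma=\{Z:\ (X_+-ZH)\Omega(X_+-ZH)^\top\le\sigma^2I\}. \tag{2}$$

We keep the record fixed when $d$ varies. This corresponds to the same experiment with each command issued $d$ steps in advance, so $\Sigma_\sigma$ does not depend on $d$.

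### 2.2. Noise Margins for the Sub-Optimal LQ Regulator Problem

The augmented state $X_t=\operatorname{col}(x_t,u_{t-d},\dots,u_{t-1})$ obeys $X_{t+1}=\mathcal A_dX_t+\mathcal B_du_t$, where $(\mathcal A_0,\mathcal B_0)=(A,B)$. As in [1], the controller and the cost are
$$u_t=KX_t,\qquad J=\sum_{t\ge0}\left(X_t^\top QX_t+u_t^\top Ru_t\right),\qquad Q,R\ge0.$$
Write $\mathcal A_{\rm cl}=\mathcal A_d+\mathcal B_dK$, and let $\rho$ denote the spectral radius.

**Definition 1.** The record is *informative* at $(d,\sigma)$ if there are $K$ and $\gamma<\infty$ such that $\rho(\mathcal A_{\rm cl})<1$ and $J\le\gamma\|X_0\|^2$ for all $Z\in\Sigma_\sigma$ and all $X_0$. It is *quadratically informative* if there are $K$ and $S>0$ such that
$$\mathcal A_{\rm cl}^\top S\mathcal A_{\rm cl}-S+Q+K^\top RK<0\qquad\forall Z\in\Sigma_\sigma. \tag{3}$$
The margins $\sigma_*(d)$ and $\sigma_q(d)$ are the suprema of the $\sigma\ge0$ with these respective properties. Conditions on an empty $\Sigma_\sigma$ hold vacuously, and $\sup\emptyset=0$.

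The two properties are Definitions 1 and 2 of [1], applied to the LQ specification with the level left free. The LMIs of [1, Theorem 2] imply (3), so they are infeasible for every $\gamma$ when $\sigma>\sigma_q(d)$.

Neither property depends on $Q$ or $R$. If $K$ stabilizes the compact set $\Sigma_\sigma$, the cost matrix is continuous, hence bounded, on that set. Similarly, (3) follows from $\mathcal A_{\rm cl}^\top S\mathcal A_{\rm cl}<S$ by scaling $S$.

The first lemma uses a standard argument for removing an input extension (cf. [13]).

**Lemma 1.** Quadratic informativity at $(d+1,\sigma)$ implies quadratic informativity at $(d,\sigma)$. Hence $\sigma_q(d+1)\le\sigma_q(d)\le\sigma_*(d)$.

*Proof.* For delay $d+1$, the matrix $P=S^{-1}$ satisfies $\mathcal A_{\rm cl}P\mathcal A_{\rm cl}^\top<P$. The leading block of order $n+md$ reads
$$[\mathcal A_d\ \ \mathcal B_d]\,P\,[\mathcal A_d\ \ \mathcal B_d]^\top<P_{11}.$$
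For $K'=P_{21}P_{11}^{-1}$, we have $P\ge\operatorname{col}(I,K')P_{11}\operatorname{col}(I,K')^\top$. Thus $K'$ is a gain for delay $d$ with common Lyapunov matrix $P_{11}^{-1}$. ∎

Next, index the blocks of $\mathcal A_{\rm cl}$ by $0,\dots,d$. A closed walk through its nonzero blocks that visits both $0$ and another index has at least $d+1$ steps. Therefore
$$\operatorname{tr}\mathcal A_{\rm cl}^k-\operatorname{tr}A^k\ \text{ is independent of }(A,B)\text{ for }1\le k\le d. \tag{4}$$

**Lemma 2.** Let $\sigma_{\rm ol}$ be the supremum of the $\sigma$ for which $\rho(A)<1$ throughout $\Sigma_\sigma$. Then $\sigma_{\rm ol}\le\sigma_*(d)<\infty$ for all $d$, and $\sigma_*(d)\to\sigma_{\rm ol}$ as $d\to\infty$.

*Proof.* See Appendix A. ∎

Our problem is to decide whether the sequence $\sigma_*(d)$ obeys any further restriction.

## 3. Model-Based Construction

### 3.1. An Oscillator with a Filter Bank

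Let $L$ be a set of $N$ indices. Take distinct positive numbers $\lambda_l\ne1$ and real numbers $c_l$ for $l\in L$. Consider the single-input system
$$
\begin{aligned}
y_{t+1}&=\delta_1y_t-y'_t+\delta_2v_t, & y'_{t+1}&=y_t,\\
\eta^l_{t+1}&=\lambda_l\eta^l_t+v_t-c_ly_t\quad(l\in L),\qquad & v_t&=u_{t-h},
\end{aligned}\tag{5}
$$
where $\delta\in\mathbb R^2$ is uncertain. In Lemmas 3–5, the total delay satisfies $h\ge2$. Let $\chi_\delta$ be the closed-loop characteristic polynomial under augmented state feedback. Put $\zeta=z+z^{-1}$ and $\mathbb B_r=\{\delta:\|\delta\|\le r\}$.

**Lemma 3.** The families $\chi_\delta$ obtainable by a gain $K$ are exactly
$$\chi_\delta(z)=(z^2-\delta_1z+1)p(z)-\delta_2q(z), \tag{6}$$
where $p$ and $q$ are real polynomials satisfying
$$p\text{ is monic},\quad\deg p=N+h,\quad\deg q\le N+1,\quad q(\lambda_l)=c_l\lambda_lp(\lambda_l)\quad(l\in L). \tag{7}$$

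*Proof.* Write
$$u_t=k y_t+k'y'_t+\sum_lg_l\eta^l_t+\sum_{i=0}^{h-1}k_iu_{t-h+i}.$$
Put $\omega(z)=\prod_l(z-\lambda_l)$, and define $p,q$ by
$$\frac p\omega=z^h-\sum_{i=0}^{h-1}k_iz^i-\sum_l\frac{g_l}{z-\lambda_l},\qquad
\frac q{z\omega}=k+\frac{k'}z-\sum_l\frac{g_lc_l}{z-\lambda_l}.$$
By partial fractions, this is a bijection between gains and pairs satisfying (7). Eliminating all variables except $y$ and $v$ gives
$$\det(zI-\mathcal A_{\rm cl})=\pm z\omega\det\begin{bmatrix}\zeta-\delta_1&-\delta_2\\-q/(z\omega)&p/\omega\end{bmatrix}.$$
Comparison of leading coefficients fixes the sign and yields (6). ∎

Call a gain *marginal* on a set of parameters if all roots of $\chi_\delta$ lie in $|z|\le1$ for every $\delta$ in that set. The next lemma shows that a marginal gain makes the transfer function from $y$ to $v$ symmetric under $z\mapsto1/z$. If this function is nonzero, it needs at least $2h$ poles, whereas the input buffer supplies only $h$ states. A filter state can supply a missing pole only if an interpolation condition holds.

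**Lemma 4.** Suppose that a gain is marginal on $\mathbb B_r$, where $0<r<2$, and that $q\ne0$. Then
$$\frac{q(z)}{zp(z)}=\frac{\beta(\zeta)}{\alpha(\zeta)}$$
for coprime real polynomials $\alpha,\beta$ with the following properties.

1. The polynomial $\alpha$ is monic of degree $j\ge h$, and $\deg\beta\le j-h$.
2. All roots of $\alpha$ are real, with modulus in $[r,2]$.
3. With $\zeta_l=\lambda_l+\lambda_l^{-1}$, the equality $\beta(\zeta_l)=c_l\alpha(\zeta_l)$ holds for at least $2j-h$ indices $l$.

*Proof.* Put $C=q/(zp)$, so that $\chi_\delta=zp\,(\zeta-\delta_1-\delta_2C)$. Taking $\delta=0$ shows that the roots of $p$ lie in the closed unit disc.

Let $z_0=e^{i\varphi}$ satisfy $|2\cos\varphi|<r$ and $p(z_0)\ne0$, and set $\delta_1=2\cos\varphi$. At $\delta_2=0$, the point $z_0$ is a simple root of $\chi_\delta$. It continues to a smooth root $z(\delta_2)$ with
$$\frac{d}{d\delta_2}\log|z(\delta_2)|\Big|_{\delta_2=0}=\frac{\operatorname{Im}C(z_0)}{2\sin\varphi}.$$
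This derivative vanishes, because $|z(\delta_2)|\le1$ for small $\delta_2$ of both signs. Thus $C(z)=C(1/z)$ at infinitely many points, and hence identically. It follows that $C=\beta(\zeta)/\alpha(\zeta)$ with $\alpha,\beta$ real and coprime and $\alpha$ monic. Since $C\ne0$ and $C=O(z^{-h})$ at infinity, property 1 holds.

The function $C$ has no pole in $|z|>1$ or at infinity. By symmetry, all its $2j$ poles, counted with multiplicity, lie on the unit circle. So the roots of $\alpha$ lie in $[-2,2]$, and $p$ has at least $2j$ roots on the circle. At most $N+h-2j$ of the $\lambda_l$ can therefore be roots of $p$. At every other $\lambda_l$, (7) gives $C(\lambda_l)=c_l$. This proves property 3.

Finally, suppose that $\alpha(a)=0$ with $|a|<r$, and set $\delta_1=a$. The function $(\zeta-a)\alpha(\zeta)/\beta(\zeta)$ has a zero of order $k\ge2$ at $a$. It therefore equals $\pm w^k$ in a local analytic coordinate $w$ that is real on the real axis. For small $\delta_2$ of a suitable sign, it takes the value $\delta_2$ at a nonreal $\zeta$. One of the two corresponding values of $z$ has $|z|>1$ and is a root of $\chi_\delta$. This contradiction proves property 2. ∎

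### 3.2. Selecting the Delays

Fix a finite set $\mathcal H$ of integers $k\ge2$. For each $k\in\mathcal H$, fix a monic polynomial $\alpha_k$ of degree $k$ with simple roots in $(-2,2)$. Let $L$ be the disjoint union of $\{0\}$ and sets $L_k$ of size $k-1$, $k\in\mathcal H$.

Put $\xi_0=1$, and choose the other $\xi_l\in(0,1)$ algebraically independent over $\mathbb Q$. For $M\ge5$ and $c\ne0$, define
$$\zeta_l=\frac M{\xi_l},\qquad a_0=1,\qquad a_l=\frac{\alpha_k(M)}{\alpha_k(\zeta_l)}\quad(l\in L_k),\qquad c_l=c\,a_l. \tag{8}$$
The equation $\lambda+\lambda^{-1}=\zeta_l$ has one root in $(0,1/4)$ and one in $(4,\infty)$. For $l\ne0$, let $\lambda_l$ be the smaller root. The root $\lambda_0$ will be selected in Section 4.

For a polynomial with real roots, let $\operatorname{rms}$ denote the root mean square of its roots.

**Lemma 5.** Given $\epsilon>0$, the following holds for all sufficiently large $M$. Let $2\le h\le j$. Let $\alpha$ be monic of degree $j$ with all roots in $[-2,2]$, and let $\beta$ be real with $\deg\beta\le j-h$. If $\beta(\zeta_l)=a_l\alpha(\zeta_l)$ for at least $2j-h$ indices, then $j=h\in\mathcal H$. If also $h\ge3$, then $\operatorname{rms}(\alpha)<\operatorname{rms}(\alpha_h)+\epsilon$.

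*Proof.* See Appendix B. ∎

We will apply Lemma 5 to the polynomials $\alpha$ and $\beta/c$ of Lemma 4. The required $M$ is independent of $c$.

Conversely, for $h=k\in\mathcal H$, put
$$\omega_k(z)=\prod_{l\notin L_k\cup\{0\}}(z-\lambda_l),\qquad p=z^k\alpha_k(\zeta)\,\omega_k,\qquad q=c\,\alpha_k(M)z^{k+1}\omega_k.$$
This pair satisfies (7), and (6) becomes
$$\chi_\delta=z^{k+1}\pi_{k,\delta}(\zeta)\,\omega_k(z),\qquad
\pi_{k,\delta}(\zeta)=(\zeta-\delta_1)\alpha_k(\zeta)-\delta_2c\,\alpha_k(M). \tag{9}$$
The corresponding gain is marginal wherever all roots of $\pi_{k,\delta}$ lie in $[-2,2]$.

### 3.3. Adding Damping

We regard (5) as a plant (1) by counting $h_0$ of the delay steps as plant states, so that $h=d+h_0$ and $n=N+2+h_0$. Its coefficient matrix has the form
$$Z(\delta)=Z(0)+e_1\delta^\top F,$$
where $y$ is the first state and $F$ selects $(y_t,v_t)$ from $\operatorname{col}(x_t,u_{t-d})$. For a compact set $\mathbb D$ containing some $\mathbb B_r$ with $r>0$, define
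$$\mu(h,\mathbb D)=\inf_K\max_{\delta\in\mathbb D}\rho(\mathcal A_{\rm cl}).$$

**Lemma 6.** Let $0<\theta<1$ and $\Pi=\{\theta Z(\delta):\delta\in\mathbb D\}$.

1. For $h\ge2$, the infimum is attained. In particular, $\mu(h,\mathbb D)>1$ if no gain is marginal on $\mathbb D$.
2. One gain stabilizes $\Pi$ at delay $d$ if and only if $\theta\mu(d+h_0,\mathbb D)<1$.
3. If $\theta^2(1+r^2/2)\ge1$, then no gain admits a common Lyapunov matrix on $\Pi$ at any delay.

*Proof.* A bound on the roots of $\chi_0$ and $\chi_{(0,r)}$ bounds the coefficients of $p$ and of $q=(\chi_0-\chi_{(0,r)})/r$. The sublevel sets are thus compact in $(p,q)$, which proves statement 1.

The substitution $x_t=\theta^t\tilde x_t$, $u_t=\theta^{t+d}\tilde u_t$ converts the plant $\theta Z$ into $Z$. It maps gains bijectively to gains, independently of $Z$, and divides the closed-loop eigenvalues by $\theta$. This proves statement 2.

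For $\delta_2=0$, the pair $(y,y')$ evolves autonomously. The product of the closed-loop matrices for $\delta=(\pm r,0)$ is therefore block triangular, with diagonal block
$$\theta^2\begin{bmatrix}r&-1\\1&0\end{bmatrix}\begin{bmatrix}-r&-1\\1&0\end{bmatrix}.$$
This block has trace $-\theta^2(2+r^2)\le-2$, so the product is not stable. A common Lyapunov matrix would make it stable. ∎

## 4. Data-Driven Construction

### 4.1. Prescribing the Noise Margins

Let $(s_d)_{d\ge0}$ be a nonnegative sequence converging to its infimum $s_\infty$, and let $\varepsilon>0$. Put
$$\ell=s_\infty+\frac\varepsilon2,\qquad\nu=\varepsilon+\sup_ds_d,\qquad\bar\varepsilon=\frac\varepsilon{2\nu},\qquad r_d=\frac{\sqrt{\max(s_d,\ell)^2-\ell^2}}\nu.$$
Then $r_d<1$ and $\bar\varepsilon\le1/2$, and the set $\mathcal N=\{d:r_d>0\}$ is finite.

*Step 1: the undamped plant.* Take $h_0=3$, $\mathcal H=\mathcal N+3$ and $\lambda_0>4$. For $d\in\mathcal N$, place the roots of $\alpha_{d+3}$ in $(r_d,r_d+\bar\varepsilon/2)$. Choose $M$ by Lemma 5 with $\epsilon=\bar\varepsilon/2$.

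For $\delta\in\mathbb B_{r_d}$, the roots of $(\zeta-\delta_1)\alpha_{d+3}(\zeta)$ are uniformly separated from each other and from $\pm2$. For sufficiently small $c>0$, the roots of $\pi_{d+3,\delta}$ in (9) therefore remain real and in $(-2,2)$. Fix such a $c$. Then
$$\mu(d+3,\mathbb B_{r_d})\le1\qquad(d\in\mathcal N). \tag{10}$$

Now let $d\ge0$ be arbitrary, and suppose that a gain is marginal on $\mathbb B_{r_d+\bar\varepsilon}$. Since $\lambda_0>1$, we have $q(\lambda_0)=c\lambda_0p(\lambda_0)\ne0$. Lemmas 4 and 5 give $d\in\mathcal N$ and $\operatorname{rms}(\alpha)<r_d+\bar\varepsilon$. This contradicts property 2 of Lemma 4. Hence $\mu(d+3,\mathbb B_{r_d+\bar\varepsilon})>1$ for every $d$.

To make this uniform in $d$, suppose that $\mu(h,\mathbb B_{\bar\varepsilon})\le2$, and put $D=N+h+2$. For an optimal gain, the coefficient of $z^i$ in $\chi_\delta$ has modulus at most $D^i2^D$. Since $\bar\varepsilon q=\chi_0-\chi_{(0,\bar\varepsilon)}$ has degree at most $N+1$,
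$$c(\lambda_0-2)^{D-2}\le|c\lambda_0p(\lambda_0)|=|q(\lambda_0)|=O(D^{N+1}2^D).$$
As $\lambda_0>4$, this fails for all large $h$. Consequently,
$$\inf_{d\ge0}\mu(d+3,\mathbb B_{r_d+\bar\varepsilon})>1. \tag{11}$$

*Step 2: damping.* By (10), (11) and Lemma 6, we can fix $\theta<1$ so that the sets $\Pi_r=\{\theta Z(\delta):\delta\in\mathbb B_r\}$ have three properties.

- **(P1)** For each $d\in\mathcal N$, some gain stabilizes $\Pi_{r_d}$.
- **(P2)** For each $d\ge0$, no gain stabilizes $\Pi_{r_d+\bar\varepsilon}$.
- **(P3)** For each $d\ge0$, no gain admits a common Lyapunov matrix on $\Pi_{\bar\varepsilon}$.

*Step 3: a full matrix ellipsoid.* For $\tau>0$, let $D_\tau=\operatorname{diag}(1,\tau,\dots,\tau)\in\mathbb R^{n\times n}$. Let $F_\tau$ be diagonal of order $n+1$, with entries $\theta$ at the coordinates $y,v$ and $\tau$ elsewhere. The set
$$\mathcal E_r=\{\theta Z(0)+D_\tau\Delta F_\tau:\ \|\Delta\|_2\le r\}$$
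contains $\Pi_r$ and lies within distance $O(\tau)$ of it. By containment, (P2) and (P3) hold for $\mathcal E_r$. Property (P1) also persists for small $\tau$, because it involves finitely many gains, each stabilizing a compact set.

Fix such a $\tau$ and use the state $D_\tau^{-1}x$. This preserves (P1)–(P3) and gives
$$\mathcal E_r=\{Z:\ (Z-\hat Z)G(Z-\hat Z)^\top\le r^2I\}$$
for some $\hat Z$ and $G>0$ independent of $r$.

*Step 4: the record.* Choose a state-input sequence of length $T=2n+1$ for which $\operatorname{col}(H,X_+)$ is invertible. Almost every sequence qualifies. Indeed, the states $0,e_1,0,e_2,\dots,0,e_n,0,0$ with delayed inputs $0,\dots,0,1$ give a permutation matrix.

The sequence is a trajectory of $\hat Z$ with noise $W_-=X_+-\hat ZH$, and $Y=\operatorname{col}(H,W_-)$ is invertible. Set
$$\Omega=Y^{-1}\operatorname{diag}(\nu^2G,\ell^2I)\,Y^{-\top}.$$
Then
$$(X_+-ZH)\Omega(X_+-ZH)^\top=\ell^2I+\nu^2(Z-\hat Z)G(Z-\hat Z)^\top.$$
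Thus $\Sigma_\sigma$ is empty for $\sigma<\ell$, and it equals $\mathcal E_r$ for $\sigma^2=\ell^2+\nu^2r^2$. Properties (P1)–(P3) give
$$\max(s_d,\ell)\le\sigma_*(d)\le\sqrt{\ell^2+\nu^2(r_d+\bar\varepsilon)^2}\le\max(s_d,\ell)+\frac\varepsilon2$$
and $\ell\le\sigma_q(d)\le\ell+\varepsilon/2$. Together with Lemma 2, this proves our main result.

**Theorem 1.** Let $(s_d)$ be a nonnegative sequence converging to its infimum $s_\infty$, and let $\varepsilon>0$. There are a single-input record and a weight $\Omega>0$, satisfying Assumption 1 for all $\sigma\ge s_\infty+\varepsilon/2$, such that
$$s_d\le\sigma_*(d)\le s_d+\varepsilon,\qquad s_\infty\le\sigma_q(d)\le s_\infty+\varepsilon\qquad\text{for all }d\ge0.$$
The plant order is $6+\sum(d+2)$, where the sum runs over the $d$ with $s_d>s_\infty+\varepsilon/2$. Conversely, for any numbers of states and inputs, every uniform limit of margin sequences $\sigma_*$ is nonnegative and converges to its infimum.

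Take $\varepsilon=1/2$, with $s_d=\kappa+1$ on a finite set and $s_d=0$ elsewhere. This gives the following consequence.

**Corollary 1.** Let $\mathcal N$ be any finite set of nonnegative integers, and let $\kappa>1$. There are a single-input record and a weight $\Omega$ such that, for every $\sigma\in[1,\kappa]$:

1. Assumption 1 holds.
2. The record is informative exactly for $d\in\mathcal N$.
3. The LMIs of [1] are infeasible for every delay and every performance level.

**Remark 1.** Finiteness of $\mathcal N$ is essentially necessary. By Lemma 2, if $\sigma\ne\sigma_{\rm ol}$, then either finitely many delays or all delays are informative.

**Remark 2.** Take $\mathcal N=\{d\}$ with $d\ge1$, which requires $d+8$ states. Any sufficient condition whose validity at $d$ implies its validity at $d-1$ loses a factor of at least $\kappa$ on this record. Moreover, if the physical delay is $d-1$, holding each command for one extra step multiplies the margin by at least $\kappa$. By Lemma 1, such padding never helps a design with a common Lyapunov matrix.

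### 4.2. The Unweighted Energy Bound

In Theorem 1, the weight $\Omega$ shapes the set of consistent plants. We now obtain arbitrary delay patterns without a weight. Let $\mathcal N\subset\{2,3,\dots\}$ be finite.

*Step 1: the plant.* Take $h_0=0$, $\mathcal H=\mathcal N$ and $\lambda_0<1/4$. Place the roots of every $\alpha_k$ in $(-2,-1)$, and choose $M$ by Lemma 5. For $0\le\varepsilon\le0.1$, let $\mathbb D_\varepsilon$ be the closed disc of radius $3/2$ centered at $\delta^0=(1/2+\varepsilon,1)$. It contains $\mathbb B_{1/4}$ and lies in $[-1,3]^2$.

For sufficiently small $|c|$ and all $\delta\in[-1,3]^2$, the polynomial $\pi_{k,\delta}$ has $k$ roots in $(-2,-1)$ and one further real root greater than $-2$. Take $c<0$. The further root is less than $2$ if
$$\pi_{k,\delta}(2)=(2-\delta_1)\alpha_k(2)+\delta_2|c|\alpha_k(M)>0.$$
On $\mathbb D_0$, this holds when $\delta_2>0$, since $\delta_1\le2$. When $\delta_2\le0$, we have $\delta_1<1.7$, so it holds for small $|c|$. Fix such a $c$. By compactness, we can then fix $\varepsilon>0$ so that it holds on $\mathbb D_\varepsilon$. Hence $\mu(d,\mathbb D_\varepsilon)\le1$ for $d\in\mathcal N$.

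Let $z_+>1$ solve $z+z^{-1}=2+\varepsilon$. A marginal gain on $\mathbb D_\varepsilon$ has $q\ne0$, since otherwise $z_+$ is a root of $\chi_{(2+\varepsilon,1)}$. Lemmas 4–6 therefore give $\mu(d,\mathbb D_\varepsilon)>1$ for every $d\ge2$ outside $\mathcal N$. Applying (4) to $\delta=(2+\varepsilon,1)$ and $\delta=(0,1)$ gives
$$z_+^d-2\le2(n+d)\,\mu(d,\mathbb D_\varepsilon)^d,$$
so $\liminf_{d\to\infty}\mu(d,\mathbb D_\varepsilon)\ge z_+>1$.

By Lemma 6, we can fix $\theta<1$ with the following properties. For $d\ge2$, one gain stabilizes $\Pi=\{\theta Z(\delta):\delta\in\mathbb D_\varepsilon\}$ exactly when $d\in\mathcal N$. No gain admits a common Lyapunov matrix on $\Pi$ at any delay.

*Step 2: the record.* Put $\hat Z=[\hat A\ \ \hat B]=\theta Z(\delta^0)$. The matrix $\hat A$ is invertible. Define
$$x^{(1)}=-\hat A^{-1}\hat B,\qquad x^{(2)}=\hat A^{-1}x^{(1)},\qquad b=\sqrt{\theta^{-2}-1}.$$
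By (5), the $y$-components of $x^{(1)}$ and $x^{(2)}$ are $0$ and $1/\theta$. Since $\theta\lambda_l<1/2$, there are real $b_l$ with $b_l/(1+b_l^2)=\theta\lambda_l$. Concatenate the following pieces into one trajectory.

| Piece | States | Delayed inputs |
|---|---|---|
| (a) | $0\to x^{(2)}\to x^{(1)}\to0$ | $0,0,1$ |
| (b) | $0\to bx^{(1)}\to0$ | $0,b$ |
| (c), for each $l$ | $0\to\tau^{-1}e_{\eta^l}\to\tau^{-1}b_le_{\eta^l}\to0$ | $0,0,0$ |
| (d) | $0\to\tau^{-1}e_{y'}\to\tau^{-1}\hat Ae_{y'}$ | $0,0$ |

Let $W_-=X_+-\hat ZH$. The first step of each piece has a zero column in $H$. The other steps of (a), (b) and (d) are noise-free. The contribution of (c) to $W_-H^\top$ is proportional to $b_l-\theta\lambda_l(1+b_l^2)=0$. Thus $W_-H^\top=0$.

Furthermore, $HH^\top=G_0+\tau^{-2}G_1$, where $G_0$ and $G_1$ do not depend on $\tau$. The matrix $G_0\ge0$ comes from (a) and (b) and satisfies $FG_0F^\top=\theta^{-2}I$. The matrix $G_1$ is diagonal, with zero entries at $y,v$ and entries at least $1$ elsewhere. In particular, $H$ has full row rank.

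Put $\Xi=W_-W_-^\top+\frac94D_\tau^2$. The bound $(X_+-ZH)(X_+-ZH)^\top\le\Xi$ describes the set
$$\left\{\hat Z+\Delta:\ \Delta(G_0+\tau^{-2}G_1)\Delta^\top\le\tfrac94D_\tau^2\right\}. \tag{12}$$
This set contains $\Pi$, whose elements have $\Delta=\theta e_1(\delta-\delta^0)^\top F$.

Conversely, the term $\tau^{-2}G_1$ forces all columns of $\Delta$ other than $y,v$ to be $O(\tau)$. The diagonal entries of the inequality then show that the first row of $\Delta F^\top$ has norm at most $3\theta/2+O(\tau)$, and that its other rows are $O(\tau)$. So (12) lies within $O(\tau)$ of $\Pi$. For small $\tau$, it inherits the properties obtained in Step 1. In the coordinates $\Xi^{-1/2}x$, it is the set (2) with $\Omega=I$ and $\sigma=1$. We have proved the following result.

**Theorem 2.** For every finite $\mathcal N\subset\{2,3,\dots\}$, there is a single-input record of order $3+\sum_{d\in\mathcal N}(d-1)$ that satisfies Assumption 1 with $\Omega=I$ and $\sigma=1$ and has the following properties at this noise level. For $d\ge2$, it is informative if and only if $d\in\mathcal N$. It is not quadratically informative for any $d\ge0$.

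## 5. Numerical Example

### 5.1. Setup

A delay can already help a scalar plant $x_{t+1}=ax_t+bu_{t-d}$. Take $\Omega=I$ and the record
$$X_-=[1\ \ 0],\qquad U_-=[0\ \ 100],\qquad X_+=[0\ \ 100].$$
Then $\Sigma_\sigma=\{(a,b):a^2+10^4(b-1)^2\le\sigma^2\}$. All values below are obtained analytically.

### 5.2. Noise Margins

For $d=0$, the plants $(\pm\sigma,1)$ have no common stabilizing gain when $\sigma\ge1$.

For $d=1$, the feedback $u_t=-kx_t$ gives the polynomial $z^2-az+bk$. It is stable if $bk<1$ and $|a|<1+bk$. The choice $k=0.95$ works for $\sigma=1.9$.

For $d\ge2$, we use the conformal mapping argument of gain margin theory [14]. Suppose that one gain stabilizes all $(a,1)$ with $|a|\le\sigma=1.51$. The reversed characteristic polynomials have the form
$$g_a(s)=(1-as)g(s)-K_0s^{d+1},\qquad g(0)=1,$$
and they have no zeros in $|s|\le1$. Since $g_a$ is affine in $a$, the ratio $g_{-\sigma}/g_\sigma$ avoids $(-\infty,0]$ there. It equals $(1+\sigma s)/(1-\sigma s)+O(s^{d+2})$. If $\psi$ is its principal square root, the Schwarz lemma shows that
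$$f(s)=\frac{\psi(s)-1}{s(\psi(s)+1)}=\frac\sigma2+\frac{\sigma^3}8s^2+O(s^3)$$
is bounded by $1$ in the disc. The same is true of $(f-f(0))/(1-f(0)f)$, whose $s^2$ coefficient gives $\sigma^3/8\le1-\sigma^2/4$. This is false at $\sigma=1.51$.

With Lemma 1, we obtain the following bounds.

| Delay | $\sigma_*(d)$ | $\sigma_q(d)$ |
|---|---|---|
| $0$ | $\le1$ | $\le1$ |
| $1$ | $\ge1.9$ | $\le1$ |
| $\ge2$ | $\le1.51$ | $\le1$ |

### 5.3. Comparison with the LMI Condition

At $\sigma=1.6$, the record is informative only for $d=1$, and the LMIs of [1] certify no level at any delay. Take $d=1$, $J=\sum_t(x_t^2+u_t^2)$ and $u_t=-0.8x_t$. With $\bar b=0.8b\in[0.7872,0.8128]$,
$$\sum_{t\ge0}x_ts^t=\frac{x_0+bu_{-1}s}{1-as+\bar bs^2}.$$
The squared $H_2$ norm of $1/(1-as+\bar bs^2)$ is
$$\frac{1+\bar b}{(1-\bar b)\left((1+\bar b)^2-a^2\right)}\le15.28.$$
Hence $J\le1.64\cdot15.28\,(1+b^2)\|X_0\|^2\le51\|X_0\|^2$ for every consistent plant.

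## 6. Concluding Remarks

We have characterized, up to uniform approximation, how the noise margin of augmented state feedback can depend on the input delay under weighted energy bounds. The only restriction is convergence to the infimum. The LMI of [1] can therefore be improved by an arbitrary factor within its own controller class, but no sufficient condition that is monotone in the delay captures this improvement.

The general constructions use lightly damped plants, thin uncertainty sets, and an order that grows with the prescribed pattern. Theorem 2 prescribes the pattern at one noise level only. It remains open which patterns occur at a fixed plant order, and whether the whole margin sequence can be prescribed with one trajectory and an unweighted bound.

## References

[1] K. Ayaka, T. Namba and K. Takaba: "Data-driven sub-optimal LQ regulator for linear input-delay systems based on informativity," arXiv:2605.01880 (2026)

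[2] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel: "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automatic Control*, 65, 4753/4768 (2020)

[3] H. J. van Waarde, M. K. Camlibel and M. Mesbahi: "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Automatic Control*, 67, 162/175 (2022)

[4] J. G. Rueda-Escobedo, E. Fridman and J. Schiffer: "Data-driven control for linear discrete-time delay systems," *IEEE Trans. Automatic Control*, 67, 3321/3336 (2022)

[5] N. T. Dinh, B. H. Nguyen, A. Peregudin and E. Dogadin: "Robust data-driven output feedback for systems with unknown input delays," arXiv:2611.00841 (2026)

[6] H. J. van Waarde, M. K. Camlibel and H. L. Trentelman: "Data-driven analysis and design beyond common Lyapunov functions," *Proc. IEEE Conference on Decision and Control* (2023)

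[7] A. Peregudin and N. T. Dinh: "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895 (2026)

[8] D. Hinrichsen and A. J. Pritchard: *Mathematical Systems Theory I*, Springer, Chapter 5 (2005)

[9] X. Zeng, N. Ozay and M. Sznaier: "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692 (2026)

[10] C. Abdallah, P. Dorato, J. Benites-Read and R. Byrne: "Delayed positive feedback can stabilize oscillatory systems," *Proc. American Control Conference* (1993)

[11] K. L. Cooke and Z. Grossman: "Discrete delay, distributed delay and stability switches," *J. Math. Anal. Appl.*, 86, 592/627 (1982)

[12] A. Greenbaum, V. Pták and Z. Strakoš: "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, 17, 465/469 (1996)

[13] B. R. Barmish: "Stabilization of uncertain systems via linear control," *IEEE Trans. Automatic Control*, 28, 848/850 (1983)

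[14] A. Tannenbaum: "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 32, 1/16 (1980)

## Appendix A. Proof of Lemma 2

The gain $K=0$ shows that $\sigma_*(d)\ge\sigma_{\rm ol}$. Under any gain, the closed-loop traces of $(A,B)$ and $(A+aI,B)$ differ by $an$. The two loops cannot both be stable if $an\ge2(n+md)$. Both plants belong to $\Sigma_\sigma$ for large $\sigma$, so $\sigma_*(d)<\infty$.

Let $\sigma>\sigma'>\sigma_{\rm ol}$. The set $\Sigma_{\sigma'}$ contains a plant whose state matrix has spectral radius at least $1$, and this plant is an interior point of $\Sigma_\sigma$. Hence $\Sigma_\sigma$ contains plants $(A,B)$ and $(aA,B)$ with $\rho(A)>1$ and $a>1$. If one gain stabilizes both at delay $d$, then (4) gives
$$(a-1)|\operatorname{tr}A^k|\le(a^k-1)|\operatorname{tr}A^k|\le2(n+md),\qquad1\le k\le d.$$

Let $z_1,\dots,z_g$ be the distinct eigenvalues of $A$, with multiplicities $n_i$. For $d\ge g$, the traces for $k=d-g+1,\dots,d$ are the image of the vector $(n_iz_i^{d-g+1})_i$ under a fixed invertible Vandermonde matrix. Thus $\rho(A)^{d-g+1}=O(d)$, which is possible for only finitely many $d$. Therefore $\limsup_{d\to\infty}\sigma_*(d)\le\sigma$ for every $\sigma>\sigma_{\rm ol}$. ∎

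## Appendix B. Proof of Lemma 5

Suppose that there are counterexamples along a sequence $M\to\infty$. Let $I$ be the set of indices at which the interpolation equality holds. Since $h\le j\le2j-h\le|I|\le N$, we may pass to a subsequence on which $h$, $j$ and $I$ are fixed and $\alpha$ converges coefficientwise.

The polynomial
$$f_M(\xi)=(\xi/M)^j\beta(M/\xi)$$
lies in the span of $\xi^h,\dots,\xi^j$. Because the roots of $\alpha$ are bounded, $(\xi_l/M)^j\alpha(M/\xi_l)\to1$. By (8),
$$f_M(\xi_l)\to\xi_l^k\quad(l\in I\cap L_k),\qquad f_M(1)\to1\quad\text{if }0\in I.$$
These are at least $j-h+1$ distinct nonzero points. Hence $f_M$ converges to a polynomial $f$ in the same span, and $f$ takes the limiting values.

We claim that $f=\xi^k$ for some $k\in\mathcal H$. Otherwise, every $\xi_l$ with $l\in I\setminus\{0\}$ is a root of a nonzero polynomial $f-\xi^k$. It is then algebraic over the field generated by the coefficients of $f$. This field has transcendence degree at most $j-h+1$ over $\mathbb Q$. If $0\in I$, the degree is at most $j-h$, because $f(1)=1$. In both cases, algebraic independence gives $|I|\le j-h+1$. This contradicts $|I|\ge2j-h$ and $j\ge2$.

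Thus $f=\xi^k$ with $h\le k\le j$. Distinct powers of a number in $(0,1)$ differ, so $I\subset L_k\cup\{0\}$. It follows that $2j-h\le|I|\le k$, that is, $(j-h)+(j-k)\le0$. Therefore
$$j=h=k\in\mathcal H,\qquad I=L_k\cup\{0\},$$
and $\beta$ is constant.

The equality at $l=0$ gives $\beta=\alpha(M)$. Put $b_M=\alpha(M)/\alpha_k(M)$, which tends to $1$. The polynomial $\alpha-b_M\alpha_k$ has degree at most $k$ and vanishes at the $k$ points $\zeta_l$, $l\in I$. Hence
$$\alpha(\zeta)-b_M\alpha_k(\zeta)=\bigl(\alpha(0)-b_M\alpha_k(0)\bigr)\prod_{l\in I}\left(1-\frac\zeta{\zeta_l}\right).$$
As $M\to\infty$, the right-hand side tends to a constant polynomial. If $k\ge3$, the coefficients of $\zeta^{k-1}$ and $\zeta^{k-2}$ in $\alpha$ therefore tend to those of $\alpha_k$. These two coefficients determine the sum of the squared roots, so $\operatorname{rms}(\alpha)\to\operatorname{rms}(\alpha_k)$. Both conclusions of the lemma thus hold far enough along the subsequence, which is a contradiction. ∎
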